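\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hw}{\widehat{\omega}}
\allowdisplaybreaks

\title{Sparse learning of chemical reaction networks\\ beyond finite ergodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Klus, Conrad and Sch\"utte proved consistency and asymptotic normality of an $l^1$-regularized likelihood estimator for reaction networks that are ergodic on a finite state space. We analyze the same estimator without these two assumptions. We prove an error bound that holds at all times for arbitrary dynamics, and deduce consistency and exact recovery of the network once the information in the data outgrows a logarithmic term. At the logarithmic order, we give a family of mass-action systems that no method can learn. We also show that ergodicity alone does not imply consistency. Finally, we obtain the limit distribution for a class containing positive recurrent and transient systems. Under mass-action kinetics it is in general not Gaussian.
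\end{abstract}

\noindent\textbf{AMS} 92C42, 62M05, 60J28

\section{Introduction}

When the copy-numbers in a chemical or cellular system are small, its evolution is commonly described by a continuous-time Markov chain~\cite{AK}. Zhang, Klus, Conrad and Sch\"utte~\cite{ZKCS} proposed to learn such a chain from a fully observed trajectory on $[0,T]$. They expand each propensity function in given basis functions, make it positive by a smoothing with parameter $\epsilon$, and maximize the likelihood under an $l^1$ penalty of strength $\lambda$. Their Theorem~1 states that the estimator is strongly consistent, and their Theorem~2 that it is asymptotically normal.

Both theorems require a finite state space and ergodicity. This excludes systems with a constant inflow or an accumulating product, and an extension to infinite state spaces is anticipated in~\cite[Remark~6]{ZKCS}. The second theorem also imposes a condition at the states where a channel cannot fire. As we will see, this condition fails for every finite mass-action system with the usual polynomial basis. The aim of this work is to remove these restrictions and to determine how far the conclusions extend.

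We first describe related work. Identifiability of stochastic reaction networks from their transition rates is studied in~\cite{EEK}, and a method based on logistic regression is proposed in~\cite{CKR}. Guarantees for penalized estimators are known for continuous-time Bayesian networks~\cite{SMR} and for ergodic point processes~\cite{SY,Goda}, and oracle inequalities for a least-squares Lasso for general counting processes are proved in~\cite{HRR}. Outside the ergodic setting, the closest result is that of Lai and Wei~\cite{LW} on stochastic linear regression. They show that least squares is consistent when the smallest eigenvalue of the design matrix outgrows the logarithm of the largest, and that least squares can fail at the borderline. It also fails for autoregressions with an explosive root of geometric multiplicity larger than one~\cite{Nielsen}. To our knowledge, the two theorems of~\cite{ZKCS} are still the best results for the estimator considered here. We improve them in three ways.

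Firstly, we prove an explicit error bound, valid simultaneously for all $T$, $\epsilon$ and $\lambda$, with no assumption on the long-time behavior of the system (Theorem~\ref{thm-cons}). It gives consistency under a condition of Lai--Wei type. It also gives exact recovery of the set of nonzero coefficients, which is not addressed by the theorems of~\cite{ZKCS}. For recurrent systems, a logarithmic moment is enough (Corollary~\ref{cor-rec}).

Secondly, we find the limit distribution, allowing infinite state spaces, transient dynamics and states where a channel switches off (Theorem~\ref{thm-limit}). Such states constrain the limit to a convex set and cause a bias of exact order $\epsilon\ln(1/\epsilon)$.

Thirdly, we show that the logarithmic condition cannot be relaxed for any estimator, even for first-order reactions of two species. We also show that Theorem~1 of~\cite{ZKCS} becomes false if finiteness of the state space is simply deleted (Theorem~\ref{thm-sharp}).

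Several ideas in the proofs are borrowed. Hellinger bounds for counting processes by bracketing are due to van de Geer~\cite{vdG}. Time-uniform likelihood ratio bounds based on Ville's inequality are used, for example, in~\cite{LYJ}. Limits of constrained and of $l^1$-penalized estimators are treated in~\cite{SL,KF,YY}, and we follow the convexity argument of~\cite{KF}. In our problem the parameter is unconstrained, and the constraint arises from the smoothing. The counterexamples use the classical relation between Yule processes, P\'olya's urn and coin tossing~\cite{AthK}.

Some questions are left aside. As in~\cite{ZKCS}, the trajectory is fully observed and the true propensity functions belong to the model. Our consistency condition is sharp as a condition on all systems, but we do not claim that it is necessary for each individual system. The constants have not been optimized.

The paper is organized as follows. Sections~\ref{sec-forward} and~\ref{sec-inverse} introduce the model and the estimator. Section~\ref{sec-ex} presents three examples, and Section~\ref{sec-asym} states the results. Appendix~\ref{app-g} contains estimates for the smoothing function, Appendix~\ref{app-count} two lemmas on counting processes, and Appendix~\ref{app-proofs} the proofs of the results.

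\section{Reaction networks on countable state spaces: forward problem}
\label{sec-forward}

The state of a system with $n$ species is the vector $x=(x^{(1)},\dots,x^{(n)})$ of copy-numbers. It lies in a set $\mathbb{X}\subseteq\mathbb{N}^n$, which may be infinite. There are $K$ reaction channels with distinct nonzero state change vectors $v_1,\dots,v_K\in\mathbb{Z}^n$. We combine a state and a channel into one variable
\[
z=(x,i)\in\cZ=\mathbb{X}\times\{1,\dots,K\}.
\]
The process $X(t)$ starts from a fixed state and jumps from $x$ to $x+v_i$ at rate $a^*(x,i)\ge0$, where $a^*(x,i)=0$ if $x+v_i\notin\mathbb{X}$. Let $\zeta\in(0,\infty]$ be its explosion time. For a non-explosive system, $T\uparrow\zeta$ means $T\to\infty$.

For $T<\zeta$ and $z=(x,i)$, let $\tau_T(z)$ be the time spent at $x$ during $[0,T]$, and let $R_T(z)$ be the number of firings of channel $i$ from $x$ during $[0,T]$. Both vanish for all but finitely many $z$, and $\sum_z\tau_T(z)=KT$. Almost surely, $R_T(z)>0$ implies $a^*(z)>0$ and $\tau_T(z)>0$.

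\section{Sparse learning of reaction networks: inverse problem}
\label{sec-inverse}

\subsection{The likelihood function and the sparse estimator}

The log-likelihood of a propensity function $a\colon\cZ\to[0,\infty)$ is
\[
\ell_T[a]=\sum_z\big(R_T(z)\ln a(z)-\tau_T(z)a(z)\big),
\]
with $0\ln0=0$; see~\cite[Section~3.1]{ZKCS}. We are given $N$ real basis functions $\varphi_1,\dots,\varphi_N$ on $\mathbb{X}$, each assigned to one channel. Let $\varphi(x,i)\in\R^N$ have $j$th entry $\varphi_j(x)$ if $\varphi_j$ is assigned to channel $i$, and zero otherwise. Put
\[
G_\epsilon(t)=\epsilon\ln(1+e^{t/\epsilon})\quad(\epsilon>0),\qquad G_0(t)=\max(t,0),\qquad
\ell_T^\epsilon(\omega)=\ell_T\big[G_\epsilon(\omega\cdot\varphi)\big].
\]
For $\epsilon\in[0,1]$ and $\lambda\ge0$, we write $\hw_T$ for any solution of
\begin{equation}\label{opt}
\min_{\omega\in\R^N}\Big(-\frac1T\,\ell_T^\epsilon(\omega)+\lambda\|\omega\|_1\Big).
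\end{equation}
This is the estimator of~\cite{ZKCS}, where $\epsilon,\lambda>0$. We write $\|\cdot\|$ for the Euclidean norm and $\|\omega\|_0$ for the number of nonzero entries of $\omega$. The following is assumed throughout.

\begin{assump}\label{as-model}
There is $\omega^*\in\R^N$ such that $a^*(z)=G_0(\omega^*\cdot\varphi(z))$ for all $z\in\cZ$.
\end{assump}

We set $f^*(z)=\omega^*\cdot\varphi(z)$, $\ell_T^*=\ell_T[a^*]$, and
\[
\cZ_+=\{z: f^*(z)>0\},\qquad \cZ_0=\{z: f^*(z)=0,\ \varphi(z)\neq0\}.
\]

\begin{remark}\label{rmk-sphere}
The objective in \eqref{opt} is convex and lower semicontinuous (see Lemma~\ref{lem-g}). It has a minimizer when $\lambda>0$, since $\ell_T[a]$ is bounded above. We will often use the following consequence of convexity. If such a function is strictly larger on the whole boundary of a ball than at some interior point, then minimizers exist and all of them lie in the ball.
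\end{remark}

\subsection{Information in the data and selection of basis functions}

Errors are measured by the squared Hellinger distance along the trajectory,
\[
H_T[a]=\sum_z\tau_T(z)\big(\sqrt{a(z)}-\sqrt{a^*(z)}\big)^2,\qquad H_T(\omega)=H_T\big[G_0(\omega\cdot\varphi)\big].
\]
The function $H_T(\omega)$ is nondecreasing along rays from $\omega^*$. Our analysis compares the two quantities
\[
I_T(r)=\min_{\|\omega-\omega^*\|=r}H_T(\omega),\qquad
\Psi_T=2+\sum_z\tau_T(z)\big(1+\|\varphi(z)\|_1\big).
\]
The first is the information against parameters at distance $r$ from the truth. The second measures the size of the data. For polynomial basis functions, $\ln\Psi_T=O(\ln(2+T+M_T))$, where $M_T$ is the number of observed reactions. Define also
\[
\Gamma_T(\omega)=4\big(\|\omega\|_0+2\big)\ln\big(9N\Psi_T(1+\|\omega\|_1)\big).
\]

The structure of the network is the set $\cJ^*=\{j:\omega_j^*\ne0\}$. To estimate it, we fix $\delta\in(0,1)$ and keep a basis function if its removal lowers the likelihood sufficiently:
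\begin{equation}\label{select}
\cJ_T=\Big\{j:\ \sup_{\omega:\,\omega_j=0}\ell_T^0(\omega)<\ell_T^\epsilon(\hw_T)-\Gamma_T(\hw_T)-2KT\epsilon-2\ln\frac{\Psi_T}{\delta}\Big\}.
\end{equation}
This rule involves no unknown constant and requires $N$ further convex problems.

\section{Examples}
\label{sec-ex}

None of the following mass-action systems is covered by the theorems of~\cite{ZKCS}. The claims about them follow from Section~\ref{sec-asym}.

\subsection{Example 1: production and degradation}

Consider $\emptyset\to A$ and $A\to\emptyset$ with rate constants $\kappa_1,\kappa_2>0$, and use the basis $\{1,x\}$ in both channels. Then $\omega^*=(\kappa_1,0,0,\kappa_2)$, the invariant distribution is Poisson, and $\cZ_0=\{(0,2)\}$. Let $\epsilon=T^{-\alpha}$ with $\alpha>0$, and let $\sqrt T\lambda\to0$. The estimator is consistent, but the constant term $\hw_{T,3}$ of the degradation channel is not asymptotically normal. If $\alpha>1/2$, then $\sqrt T\,\hw_{T,3}$ converges in law to $\min(Z,0)$ for a nondegenerate centered Gaussian $Z$. If $\alpha\le1/2$, then
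\[
\frac{\hw_{T,3}}{\epsilon\ln(1/\epsilon)}\to-1\quad\text{in probability}.
\]
In the first experiment of~\cite{ZKCS}, with $\epsilon=0.1$ and $\lambda=0.01$, the four spurious constant terms are $-0.24$ or $-0.25$, while $-\epsilon\ln(1/\epsilon)\approx-0.23$. That experiment pools many short trajectories of another system, so the agreement is only suggestive.

\subsection{Example 2: gene expression with a stable protein}

Consider $\emptyset\to A$, $A\to\emptyset$ and $A\to A+B$ with rate constants $\kappa_1,\kappa_2,\kappa_3>0$. In each channel we use all monomials of degree at most two in $(x^{(1)},x^{(2)})$. The protein $B$ accumulates, so every state is transient. Nevertheless all $18$ coefficients are learned whenever $\epsilon,\lambda\to0$. If $\epsilon=\lambda=1/T$, the coefficient of $(x^{(1)})^j(x^{(2)})^k$ has error $O_P(T^{-k-1/2})$.

\subsection{Example 3: autocatalysis and cross-catalysis}

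Let $X(0)=(1,1)$, $v_1=(1,0)$, $v_2=(0,1)$, and use the basis $\{x^{(1)},x^{(2)}\}$ in both channels. The entries of $\omega$ are the rate constants of
\[
A\to2A,\qquad B\to A+B,\qquad A\to A+B,\qquad B\to2B.
\]
We compare
\[
\omega^\circ=(1,0,0,1)\qquad\text{and}\qquad\omega^p=(p,p,1-p,1-p),\quad0<p<1.
\]
In each of these systems, $I_T(r)$ is eventually at least a positive multiple of $\ln\Psi_T$. Yet no method can decide whether the two species catalyze each other.

\section{Asymptotic analysis of the sparse learning task}
\label{sec-asym}

All proofs are given in Appendix~\ref{app-proofs}.

\subsection{Consistency and recovery of the network}

Our first result allows any state space, any basis and any dynamics, including transient and explosive ones. The parameters $\epsilon$ and $\lambda$ may depend on the data.

\begin{theorem}\label{thm-cons}
Suppose that Assumption~\ref{as-model} holds, and let $\delta\in(0,1)$.
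\begin{enumerate}
\item With probability at least $1-\delta$, for all $0<T<\zeta$, $\epsilon\in[0,1]$, $\lambda\ge0$ and all solutions $\hw_T$ of \eqref{opt}, we have $\cJ_T\subseteq\cJ^*$ and
\begin{equation}\label{bound}
H_T(\hw_T)\le2\Gamma_T(\hw_T)+4\ln\frac1\delta+6KT\epsilon+2T\lambda\|\omega^*\|_1.
\end{equation}
\item Let $\epsilon=\epsilon(T)$ and $\lambda=\lambda(T)$. Almost surely on the event
\begin{equation}\label{cond}
\lim_{T\uparrow\zeta}\frac{I_T(r)}{\ln\Psi_T+T(\epsilon+\lambda)}=\infty\quad\text{for every }r>0,
\end{equation}
solutions of \eqref{opt} eventually exist, $\hw_T\to\omega^*$ as $T\uparrow\zeta$, and eventually $\cJ_T=\cJ^*$.
\end{enumerate}
\end{theorem}

For a recurrent system, divide the trajectory into excursions at its successive returns to $X(0)$. Let $k_T$ be the number of excursions completed by time $T$, and let $Y$ be the increment of $\Psi$ over the first one.

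\begin{corollary}\label{cor-rec}
Suppose that $X$ is irreducible and recurrent on $\mathbb{X}$, that $\omega^*$ in Assumption~\ref{as-model} is unique, and that $\EE\ln(1+Y)<\infty$. If $T(\epsilon+\lambda)/k_T\to0$ almost surely, then \eqref{cond} holds almost surely.

In particular, \eqref{cond} holds almost surely if $X$ is irreducible and positive recurrent with invariant distribution $\pi$, the vector $\omega^*$ is unique, $\sum_x\pi(x)|\varphi_j(x)|<\infty$ for all $j$, and $\epsilon,\lambda\to0$.
\end{corollary}

For finite $\mathbb{X}$, this gives Theorem~1 of~\cite{ZKCS} without its boundedness hypothesis (Assumption~6 there). For null recurrent systems one may take $\epsilon=\lambda=1/T$.

\subsection{The limit distribution}

Let $S_T$ be non-random invertible $N\times N$ matrices that converge to a matrix $S$, which may be singular. They rescale the basis functions. Put
\[
y_T(z)=S_T^\top\varphi(z),\qquad
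\Pi_T=\frac1T\sum_{z:\,\varphi(z)\ne0}\tau_T(z)\,\delta_{(f^*(z),\,y_T(z))}.
\]
Thus $\Pi_T$ is a measure on pairs $(f,y)\in\R\times\R^N$. In place of ergodicity, we ask that it converge.

\begin{assump}\label{as-limit}
The system is non-explosive, and the following hold for some $q\ge2$ and some non-random finite measure $\Pi$.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that $|f^*(z)|\ge\gamma$ whenever $f^*(z)\ne0$.
\item[(b)] Almost surely, $\Pi_T\to\Pi$ weakly and $\lim_{L\to\infty}\limsup_{T\to\infty}\int_{\|y\|>L}\|y\|^q\,d\Pi_T=0$.
\item[(c)] The matrix $\cF=\int_{f>0}f^{-1}yy^\top d\Pi$ is positive definite.
\item[(d)] Let $\mathcal{Y}_0=\{y:(0,y)\in\operatorname{supp}\Pi\}$. Some $e\in\R^N$ satisfies $e\cdot y\ge1$ on $\mathcal{Y}_0$, and almost surely
\[
\max\big\{\operatorname{dist}(y_T(z),\mathcal{Y}_0): z\in\cZ_0,\ \tau_T(z)>0\big\}\to0,
\]
where $\max\emptyset=0$ and $\operatorname{dist}(y,\emptyset)=\infty$.
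\end{enumerate}
\end{assump}

Part (a) is automatic when $\mathbb{X}$ is finite. It also holds when $f^*$ is given by mass-action kinetics, because its values are then nonnegative integer combinations of finitely many positive constants.

\begin{proposition}\label{prop-ver}
\begin{enumerate}
\item Let $X$ be irreducible and positive recurrent, with $\sum_x\pi(x)|\varphi_j(x)|^q<\infty$ for all $j$. Suppose that (a) holds, that the vectors $\varphi(z)$, $z\in\cZ_+$, span $\R^N$, and that either $\cZ_0=\emptyset$ or each channel has the constant $1$ as a basis function. Then Assumption~\ref{as-limit} holds with $S_T$ the identity.
\item In Example~2, let $S_T$ be diagonal with entry $T^{-k}$ for the monomial $(x^{(1)})^j(x^{(2)})^k$. Then Assumption~\ref{as-limit} holds for every $q\ge2$, and \eqref{cond} holds almost surely if $\epsilon,\lambda\to0$.
\end{enumerate}
\end{proposition}

For $b\ge0$ and $u\in\R^N$, define
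\[
\mathcal{C}_b=\{u: u\cdot y\le-b\ \text{ for all }y\in\mathcal{Y}_0\},\qquad
D(u)=\sum_{j\in\cJ^*}\sgn(\omega^*_j)u_j+\sum_{j\notin\cJ^*}|u_j|.
\]
The set $\mathcal{C}_b$ is closed and convex, and it contains $-be$. When $\epsilon=0$, we read $\epsilon\ln(1/\epsilon)$ and $e^{-c/\epsilon}$, $c>0$, as zero.

\begin{theorem}\label{thm-limit}
Suppose that Assumptions~\ref{as-model} and~\ref{as-limit} hold. Let $\epsilon,\lambda\ge0$ and $\rho>0$ be non-random functions of $T$ such that
\[
\epsilon\to0,\qquad\rho=O(T^{-1/q}),\qquad\frac1{\sqrt T\rho}\to\sigma<\infty,\qquad\frac\lambda\rho\to\nu<\infty.
\]
Assume that one of the following conditions is met.
\begin{enumerate}
\item[(i)] $\epsilon\ln(1/\epsilon)/\rho\to b<\infty$.
\item[(ii)] $\cZ_0=\emptyset$ and $\epsilon\ln T\to0$. In this case put $b=0$.
\end{enumerate}
Then \eqref{opt} has a solution with probability tending to one, and $\rho^{-1}S_T^{-1}(\hw_T-\omega^*)$ converges in distribution to
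\[
U=\argmin_{u\in\mathcal{C}_b}\Big(\frac12u^\top\cF u-\sigma\,u\cdot W+\nu D(Su)\Big),\qquad W\sim\mathcal{N}(0,\cF).
\]
\end{theorem}

\begin{remark}[Comparison with Theorem~2 of~\cite{ZKCS}]
On a finite state space, the second condition of that theorem says exactly that $\cZ_0=\emptyset$, and Assumption~6 of~\cite{ZKCS} implies the spanning condition in Proposition~\ref{prop-ver}. That theorem is therefore contained in case (ii), with $\rho=T^{-1/2}$, $\nu=0$ and $U=\cF^{-1}W$.

However, on a finite state space, channel $i$ cannot fire at a state maximizing $v_i\cdot x$. Under mass-action kinetics we have $f^*=a^*$, so $\cZ_0\ne\emptyset$ as soon as the basis contains the constant. The Gaussian limit then fails. Indeed, let $\sqrt T\lambda\to0$ and $\epsilon=T^{-\alpha}$ in the setting of Proposition~\ref{prop-ver}(1). If $\alpha>1/2$, take $\rho=T^{-1/2}$; the limit is confined to the cone $\mathcal{C}_0$, which lies in a half-space. If $0<\alpha\le1/2$, take $\rho=\epsilon\ln(1/\epsilon)$. Then $\sigma=\nu=0$ and $b=1$, so $U$ is a nonzero constant and $\sqrt T\|\hw_T-\omega^*\|\to\infty$ in probability.
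\end{remark}

\subsection{Sharpness of the conditions}

\begin{theorem}\label{thm-sharp}
\begin{enumerate}
\item In Example~3, for every $\omega^*\in\{\omega^\circ\}\cup\{\omega^p:0<p<1\}$ and every $r>0$,
\[
\liminf_{T\to\infty}\frac{I_T(r)}{\ln\Psi_T}>0\quad\text{almost surely}.
\]
Nevertheless, no estimator converges in probability to $\omega^*$ for all these $\omega^*$, and no selection rule finds $\cJ^*$ with probability tending to one for all of them.
\item There is an irreducible positive recurrent system on an infinite subset of $\mathbb{N}^4$ that satisfies Assumption~\ref{as-model} and has the following properties. The vectors $\varphi(z)$, $z\in\cZ_+$, span $\R^N$, so that $\omega^*$ is unique. With probability at least $1/12$,
\[
\limsup_{T\to\infty}\|\hw_T-\omega^*\|\ge5/6
\]
for every choice of $\epsilon(T)\in[0,1]$ and $\lambda(T)\in(0,1]$.
\end{enumerate}
\end{theorem}

By the first part, the infinite limit in \eqref{cond} cannot be replaced by a positive lower limit, whichever estimator is used. By the second part, the moment condition in Corollary~\ref{cor-rec} cannot simply be omitted. The system in the second part is not of mass-action type.

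\appendix

\section{Estimates for the function $G_\epsilon$}
\label{app-g}

The first part of the next lemma is essentially in~\cite[Appendix~B]{ZKCS}. The second part identifies the scale $\epsilon\ln(1/\epsilon)$.

\begin{lemma}\label{lem-g}
\begin{enumerate}
\item For $\epsilon\ge0$, the function $G_\epsilon$ is convex, nondecreasing and $1$-Lipschitz, and $\ln G_\epsilon$ is concave. For $\epsilon>0$, we have $0\le G_\epsilon(t)-G_0(t)\le\epsilon e^{-|t|/\epsilon}$.
\item Let $\epsilon\to0$, $\rho\to0$ and $\epsilon\ln(1/\epsilon)/\rho\to b<\infty$. Then $\rho^{-2}e^{-c/\epsilon}\to0$ for every $c>0$, and
\[
\rho^{-2}G_\epsilon(-s\rho)\to\begin{cases}0,&s>b,\\ \infty,&s<b.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. The case $\epsilon=0$ is clear. For $\epsilon>0$ put $v=e^{t/\epsilon}$. Then $G_\epsilon'=v/(1+v)$ is increasing with values in $(0,1)$, and $(\ln G_\epsilon)''<0$ is equivalent to $\ln(1+v)<v$. Moreover $G_\epsilon(t)-G_0(t)=\epsilon\ln(1+e^{-|t|/\epsilon})$.

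2. Let $s>b'>b$. Eventually $\rho\ge\epsilon\ln(1/\epsilon)/b'\ge\epsilon$. Terms with $\epsilon=0$ vanish, and the others satisfy $\rho^{-2}e^{-c/\epsilon}\le\epsilon^{-2}e^{-c/\epsilon}\to0$ and $\rho^{-2}G_\epsilon(-s\rho)\le\epsilon^{-1+s/b'}\to0$. If $s<0$, then $\rho^{-2}G_\epsilon(-s\rho)\ge|s|/\rho\to\infty$. If $0\le s<b$, then $\rho\sim\epsilon\ln(1/\epsilon)/b$. Since $\ln(1+v)\ge v/2$ on $[0,1]$,
\[
\rho^{-2}G_\epsilon(-s\rho)\ge\tfrac12\rho^{-2}\epsilon e^{-s\rho/\epsilon}=\epsilon^{-1+s/b+o(1)}\to\infty.\qedhere
\]
\end{proof}

\section{Two lemmas on counting processes}
\label{app-count}

The first lemma bounds the likelihood uniformly in time and in all parameters. We approximate propensity functions from above, so no lower bound on them is needed.

\begin{lemma}\label{lem-unif}
Under Assumption~\ref{as-model}, there is a random variable $\xi\ge0$ with $\PP(\xi>s)\le e^{-s}$ for $s\ge0$, such that almost surely, for all $T<\zeta$, $\omega\in\R^N$ and $\epsilon\in[0,1]$,
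\begin{equation}\label{unif}
\ell_T^\epsilon(\omega)-\ell_T^*\le-\tfrac12H_T(\omega)+\Gamma_T(\omega)+2KT\epsilon+2\xi.
\end{equation}
\end{lemma}

\begin{proof}
For integers $m\ge1$, $k\ge0$ and $w\in\mathbb{Z}^N$, define a function $g=g_{m,k,w}$ and a weight by
\[
g(z)=\frac{G_0(w\cdot\varphi(z))+\|\varphi(z)\|_1+k}{m},\qquad
p_{m,k,w}=\frac1{(3+m)^2(3+k)^2}\prod_{j:\,w_j\ne0}\frac1{N(3+|w_j|)^2}.
\]
The weights sum to at most $\frac13\cdot\frac12\cdot(1+\frac2{3N})^N<1$. Each $g$ is positive on $\cZ_+$, and expanding the square in $H_T[g]$ gives
\[
\tfrac12\big(\ell_T[g]-\ell_T^*+H_T[g]\big)=\ell_T\big[\sqrt{ga^*}\big]-\ell_T[a^*].
\]
The exponential $\mathcal{E}_T^{m,k,w}$ of this quantity is the likelihood ratio of the propensity function $\sqrt{ga^*}$ with respect to $a^*$. Only finitely many states can be reached in $l$ jumps, so this ratio, stopped at the $l$th jump, is a nonnegative martingale with mean one. Ville's maximal inequality and the limit $l\to\infty$ give $\PP(\sup_{T<\zeta}\mathcal{E}_T^{m,k,w}>t)\le1/t$. Let $\xi$ be the positive part of
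\[
\sup_{m,k,w}\ \sup_{T<\zeta}\ \ln\big(p_{m,k,w}\,\mathcal{E}_T^{m,k,w}\big).
\]
A union bound yields $\PP(\xi>s)\le e^{-s}$. For all indices and all $T<\zeta$,
\begin{equation}\label{net}
\ell_T[g]-\ell_T^*+H_T[g]\le2\xi+2\ln(1/p_{m,k,w}).
\end{equation}

Given $T,\omega,\epsilon$, take $m=\lceil\Psi_T\rceil$ and $k=\lceil m\epsilon\rceil$, and obtain $w$ by rounding each entry of $m\omega$ towards zero. Write $a=G_0(\omega\cdot\varphi)$. Since $|w\cdot\varphi/m-\omega\cdot\varphi|\le\|\varphi\|_1/m$, Lemma~\ref{lem-g} gives
\[
a\le G_\epsilon(\omega\cdot\varphi)\le a+\epsilon\le g\le a+\epsilon+\frac{2\|\varphi\|_1+1}{m}.
\]
Hence $\Delta=\sum_z\tau_T(z)(g(z)-a(z))\le KT\epsilon+2$, and $\ell_T^\epsilon(\omega)\le\ell_T[g]+\Delta$. From $(\sqrt g-\sqrt a)^2\le g-a$ we also get $H_T(\omega)\le2H_T[g]+2\Delta$. Together with \eqref{net},
\[
\ell_T^\epsilon(\omega)-\ell_T^*+\tfrac12H_T(\omega)\le2\xi+2\ln(1/p_{m,k,w})+2KT\epsilon+4.
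\]
Each of $3+m$, $3+k$ and $3+|w_j|$ is at most $5\Psi_T(1+\|\omega\|_1)$, and $\|w\|_0\le\|\omega\|_0$. Therefore
\[
2\ln(1/p_{m,k,w})\le4(\|\omega\|_0+2)\ln\big(5N\Psi_T(1+\|\omega\|_1)\big)\le\Gamma_T(\omega)-4,
\]
because $8\ln(9/5)>4$.
\end{proof}

For the second lemma we use Rebolledo's theorem~\cite[Theorem~II.5.1]{ABGK} in the following form. Consider a sequence of locally square integrable vector martingales starting at zero. Suppose that their predictable covariations at time $1$ converge in probability to a constant matrix $\cF$. Suppose also that, for each $\eta>0$, the predictable variation at time $1$ due to jumps larger than $\eta$ tends to zero in probability. Then their values at time $1$ converge in law to $\mathcal{N}(0,\cF)$, and their optional covariations at time $1$ converge in probability to $\cF$.

\begin{lemma}\label{lem-clt}
Under Assumptions~\ref{as-model} and~\ref{as-limit},
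\[
W_T=\frac1{\sqrt T}\sum_{z\in\cZ_+}\big(R_T(z)-\tau_T(z)a^*(z)\big)\frac{y_T(z)}{a^*(z)}
\]
converges in law to $\mathcal{N}(0,\cF)$. Moreover, in probability,
\[
\cF_T=\frac1T\sum_{z\in\cZ_+}R_T(z)\frac{y_T(z)y_T(z)^\top}{a^*(z)^2}\to\cF,\qquad
T^{-1/q}\max_{z:\,R_T(z)>0}\frac{\|y_T(z)\|}{a^*(z)}\to0.
\]
\end{lemma}

\begin{proof}
Replacing $R_T,\tau_T$ in $W_T$ by $R_{sT},\tau_{sT}$ gives a locally square integrable martingale in $s\in[0,1]$. At $s=1$ its optional covariation is $\cF_T$, and its predictable covariation is $\int_{f>0}f^{-1}yy^\top d\Pi_T$. By (a), all the measures are carried by the closed set $\{f=0\}\cup\{|f|\ge\gamma\}$. On this set the integrand, extended by zero to $f\le0$, is continuous and bounded by $\|y\|^2/\gamma$. By (b), the integral tends to $\cF$. Jumps larger than $\eta$ contribute at most
\[
\gamma^{-1}\int\|y\|^2\,\one\{\|y\|>\gamma\eta\sqrt T\}\,d\Pi_T\to0.
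\]
Rebolledo's theorem gives the first two claims.

The number of firings in $[0,T]$ with $\|y_T(z)\|/a^*(z)>\eta T^{1/q}$ has compensator
\[
\Lambda_T=T\int_{f>0}f\,\one\{\|y\|>\eta T^{1/q}f\}\,d\Pi_T
\le\eta^{-q}\gamma^{1-q}\int\|y\|^q\,\one\{\|y\|>\gamma\eta T^{1/q}\}\,d\Pi_T\to0.
\]
Stopping when the compensator reaches $c>0$ shows that such a firing occurs with probability at most $c+\PP(\Lambda_T\ge c)$. This proves the last claim.
\end{proof}

\section{Proofs of the results of Section~\ref{sec-asym}}
\label{app-proofs}

We begin with consistency.

\begin{proof}[Proof of Theorem~\ref{thm-cons}]
Since $a^*\le G_\epsilon(f^*)\le a^*+\epsilon$, we have
\begin{equation}\label{attruth}
\ell_T^\epsilon(\omega^*)-T\lambda\|\omega^*\|_1\ge\ell_T^*-KT\epsilon-T\lambda\|\omega^*\|_1.
\end{equation}
Every solution of \eqref{opt} therefore satisfies
\begin{equation}\label{atmin}
\ell_T^\epsilon(\hw_T)\ge\ell_T^*-KT\epsilon-T\lambda\|\omega^*\|_1.
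\end{equation}

1. The event $\{\xi\le\ln(1/\delta)\}$ has probability at least $1-\delta$. On it, \eqref{unif} and \eqref{atmin} give \eqref{bound}. Next, whenever $\xi\le\ln(\Psi_T/\delta)$, inequality \eqref{unif} shows that the threshold in \eqref{select} is at most $\ell_T^*$. If $\omega_j^*=0$, the supremum in \eqref{select} is at least $\ell_T^0(\omega^*)=\ell_T^*$. Thus
\begin{equation}\label{nofalse}
\xi\le\ln(\Psi_T/\delta)\quad\Longrightarrow\quad\cJ_T\subseteq\cJ^*.
\end{equation}
Since $\Psi_T\ge2$, the first part follows.

2. Fix a trajectory for which $\xi<\infty$ and \eqref{unif} and \eqref{cond} hold, and fix $r>0$. On the ball $\|\omega-\omega^*\|\le r$ we have $\Gamma_T(\omega)+2\xi=O(\ln\Psi_T)$ uniformly. By \eqref{unif}, for $T$ close enough to $\zeta$,
\begin{equation}\label{sphere}
\max\big(\ell_T^\epsilon(\omega),\ell_T^0(\omega)\big)\le\ell_T^*-\tfrac14I_T(r)\qquad\text{if }\|\omega-\omega^*\|=r.
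\end{equation}
The right-hand side of \eqref{attruth} is $\ell_T^*-o(I_T(r))$. So the objective in \eqref{opt} is eventually strictly larger on the sphere than at $\omega^*$. By Remark~\ref{rmk-sphere}, solutions exist and lie within distance $r$ of $\omega^*$. Hence $\hw_T\to\omega^*$.

We have $I_T(r)\to\infty$ and $H_T(\omega)\le(\|\omega\|_1+\|\omega^*\|_1)\Psi_T$, so $\Psi_T\to\infty$. By \eqref{nofalse}, eventually $\cJ_T\subseteq\cJ^*$. Conversely, let $j\in\cJ^*$ and $r=|\omega_j^*|$. The concave function $\ell_T^0-\ell_T^*$ vanishes at $\omega^*$, so its bound $-I_T(r)/4$ from \eqref{sphere} extends to all $\omega$ outside the sphere. In particular it holds whenever $\omega_j=0$. By \eqref{atmin} and the boundedness of $\hw_T$, the threshold in \eqref{select} is at least $\ell_T^*-o(I_T(r))$. Hence eventually $j\in\cJ_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-rec}]
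A recurrent chain is non-explosive, and $k_T\to\infty$. Fix $r>0$. By uniqueness, for each $\omega$ with $\|\omega-\omega^*\|=r$ there is $z$ with $G_0(\omega\cdot\varphi(z))\ne a^*(z)$. By compactness, there are a finite set $\cZ'$ and $c>0$ such that
\[
\sum_{z\in\cZ'}\Big(\sqrt{G_0(\omega\cdot\varphi(z))}-\sqrt{a^*(z)}\Big)^2\ge c
\]
on the whole sphere. The excursions are independent and identically distributed, and each visits any given state with positive probability. The law of large numbers gives $\liminf\tau_T(z)/k_T>0$ for every $z$, and hence $\liminf I_T(r)/k_T>0$.

Let $Y_1,Y_2,\dots$ be the increments of $\Psi$ over the excursions. By the moment condition and the Borel--Cantelli lemma, $\ln(1+Y_k)=o(k)$ almost surely. Therefore $\ln\Psi_T\le\ln(2+Y_1+\dots+Y_{k_T+1})=o(k_T)$, which proves \eqref{cond}.

In the positive recurrent case, let $\mu<\infty$ be the mean length of an excursion. Then $k_T/T\to1/\mu$ and $\EE Y=\mu\sum_x\pi(x)(K+\sum_j|\varphi_j(x)|)<\infty$.
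\end{proof}

We turn to the limit distribution.

\begin{proof}[Proof of Proposition~\ref{prop-ver}]
1. The ergodic theorem gives (b), where $\Pi$ is the sum of the measures $\pi(x)\delta_{(f^*(z),\varphi(z))}$ over $z=(x,i)$ with $\varphi(z)\ne0$. The spanning condition gives (c). The set $\mathcal{Y}_0$ is the closure of $\varphi(\cZ_0)$, so the distances in (d) vanish. If $\cZ_0\ne\emptyset$, let $e$ have entry one for the constant basis function of each channel and zero otherwise.

2. The first component $X^{(1)}$ is itself a positive recurrent chain with a Poisson invariant distribution $\pi$. The second is a Poisson process run with the clock $\kappa_3\int_0^tX^{(1)}(s)\,ds$, so $X^{(2)}(t)/t\to\bar c=\kappa_1\kappa_3/\kappa_2$. Almost surely, for every $m$ and uniformly in $s\in[0,1]$,
\[
\frac{X^{(2)}(sT)}T\to\bar cs,\qquad\frac1T\int_0^{sT}\one\{X^{(1)}(t)=m\}\,dt\to s\pi(m).
\]
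Hence the empirical law of $(X^{(1)}(t),X^{(2)}(t)/T)$ over $[0,T]$ converges weakly to the product of $\pi$ and the uniform law on $[0,\bar c]$. In each channel, $f^*$ and $y_T$ are fixed polynomials of this pair, so $\Pi_T$ converges weakly. For large $T$, we have $\|y_T\|\le C(1+x^{(1)})^2$ along the trajectory, and the ergodic theorem gives the rest of (b). A polynomial vanishing on $\{1,2,\dots\}\times[0,\bar c]$ is zero, which gives (c). The set $\mathcal{Y}_0$ comes from the last two channels at the points $\{0\}\times[0,\bar c]$. So (d) holds with $e$ as above, because $X^{(2)}$ is nondecreasing and $X^{(2)}(T)/T\to\bar c$.

For \eqref{cond}, let $T\ge1$ and write $\omega=\omega^*+S_Tu$. Then $\|\omega-\omega^*\|=r$ implies $\|u\|\ge r$. By monotonicity along rays,
\[
\frac{I_T(r)}T\ge\min_{\|u\|=r}\int_{f>0}\min\Big\{1,\big(\sqrt{G_0(f+u\cdot y)}-\sqrt f\big)^2\Big\}\,d\Pi_T.
\]
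The integrand is bounded and jointly continuous, so the integrals converge uniformly on the sphere. Their limit is continuous in $u$ and positive by (c). Thus $\liminf I_T(r)/T>0$, while $\ln\Psi_T=O(\ln T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-limit}]
Substitute $\omega=\omega^*+\rho S_Tu$, so that $\omega\cdot\varphi=f^*+\rho\,u\cdot y_T$. We omit the argument $z$ in sums. Up to an additive constant, the objective in \eqref{opt} divided by $\rho^2$ equals $\Phi_T=A_T+B_T+P_T$, where
\begin{align*}
A_T(u)&=\frac1{T\rho^2}\sum_{f^*\ne0}\tau_T\big[G_\epsilon(f^*+\rho\,u\cdot y_T)-G_\epsilon(f^*)\big]
-\frac1{T\rho^2}\sum_{\cZ_+}R_T\ln\frac{G_\epsilon(a^*+\rho\,u\cdot y_T)}{G_\epsilon(a^*)},\\
B_T(u)&=\frac1{T\rho^2}\sum_{\cZ_0}\tau_T\,G_\epsilon(\rho\,u\cdot y_T),\qquad
P_T(u)=\frac\lambda{\rho^2}\big(\|\omega^*+\rho S_Tu\|_1-\|\omega^*\|_1\big).
\end{align*}
Let $Q_w(u)=\frac12u^\top\cF u-\sigma\,u\cdot w+\nu D(Su)$, and let $U(w)$ be its minimizer over $\mathcal{C}_b$. By strong convexity, $U(w)$ is unique and continuous in $w$. Note also that
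\begin{equation}\label{small}
\rho^{-2}e^{-\gamma/(2\epsilon)}\to0.
\end{equation}
In case (i) this is Lemma~\ref{lem-g}. In case (ii) it follows from $\rho^{-2}=O(T)$ and $\epsilon\ln T\to0$.

\emph{Step 1. For each $r>0$, in probability,}
\begin{equation}\label{quad}
\sup_{\|u\|\le r}\big|A_T(u)+P_T(u)-Q_{W_T}(u)\big|\to0.
\end{equation}
All estimates in this step are uniform in $\|u\|\le r$. For large $T$ we have $P_T(u)=(\lambda/\rho)D(S_Tu)$, which tends to $\nu D(Su)$.

In the first sum of $A_T$, replace the bracket by $\rho\,u\cdot y_T\,\one\{f^*>0\}$. If $\rho r\|y_T\|\le\gamma/2$, the two arguments of $G_\epsilon$ have the same sign and modulus at least $\gamma/2$. The error is then at most $e^{-\gamma/(2\epsilon)}$. Otherwise, the Lipschitz property bounds the error by $2\rho r\|y_T\|\le4\rho^2r^2\|y_T\|^2/\gamma$. The total error is at most
\[
K\rho^{-2}e^{-\gamma/(2\epsilon)}+\frac{4r^2}\gamma\int\|y\|^2\,\one\Big\{\|y\|>\frac\gamma{2\rho r}\Big\}\,d\Pi_T\to0.
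\]

In the second sum, put $s=\rho\,u\cdot y_T/a^*$. Since $\rho=O(T^{-1/q})$, Lemma~\ref{lem-clt} shows that the maximum of $|s|$ over $\{z:R_T(z)>0\}$ tends to zero in probability. When it is at most $1/2$, both arguments $t$ of $G_\epsilon$ satisfy $t\ge a^*/2$, and so
\[
0\le\ln G_\epsilon(t)-\ln t\le2e^{-\gamma/(2\epsilon)}/a^*.
\]
The sum $\sum_{\cZ_+}R_T/a^*$ has mean at most $KT$. By \eqref{small}, we may therefore replace the logarithm by $\ln(1+s)$ at a total cost of $o_P(1)$. Using $\ln(1+s)=s-\frac12s^2(1+O(|s|))$, we obtain
\[
A_T(u)=-\frac{u\cdot W_T}{\sqrt T\rho}+\frac12\big(1+o_P(1)\big)u^\top\cF_Tu+o_P(1).
\]
Now \eqref{quad} follows from Lemma~\ref{lem-clt}.

\emph{Step 2. Almost surely, the nonnegative functions $B_T$ have the following two properties.}
\begin{enumerate}
\item[(B1)] If $u\in\mathcal{C}_b$ and $t>0$, then $B_T(u-te)\to0$.
\item[(B2)] If $T_l\to\infty$ and $u_l\to u\notin\mathcal{C}_b$, then $B_{T_l}(u_l)\to\infty$.
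\end{enumerate}
If $\mathcal{Y}_0=\emptyset$, which includes case (ii), then $\mathcal{C}_b=\R^N$ and $B_T=0$ by (d). So assume that $\mathcal{Y}_0\ne\emptyset$ and that (i) holds.

For (B1), we have $(u-te)\cdot y\le-b-t$ on $\mathcal{Y}_0$. By (d), for large $T$ every visited $z\in\cZ_0$ satisfies $(u-te)\cdot y_T(z)\le-b-t/2$. Thus $B_T(u-te)\le K\rho^{-2}G_\epsilon(-(b+t/2)\rho)$, which tends to zero by Lemma~\ref{lem-g}.

For (B2), choose $y_0\in\mathcal{Y}_0$ and $s<b$ with $u\cdot y_0>-s$. There is an open neighborhood $O\subset\{|f|<\gamma\}$ of $(0,y_0)$ on which $u_l\cdot y>-s$ for all large $l$. All the mass of $\Pi_T$ in $O$ comes from $\cZ_0$, and $\liminf\Pi_T(O)\ge\Pi(O)>0$. By Lemma~\ref{lem-g},
\[
B_{T_l}(u_l)\ge\Pi_{T_l}(O)\,\rho^{-2}G_\epsilon(-s\rho)\to\infty.
\]

\emph{Step 3. Convergence of the minimizers.} From any sequence of times tending to infinity, extract a subsequence along which \eqref{quad} holds almost surely for all integers $r$. Fix a trajectory for which these limits, (B1) and (B2) hold. Consider any further subsequence along which $W_T$ converges to some $w$.

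Let $\eta>0$ and let $\Sigma$ be the sphere of radius $\eta$ about $U(w)$. Let $m$ be the minimum of $Q_w$ on $\Sigma\cap\mathcal{C}_b$, with $m=\infty$ if this set is empty. Then $m>Q_w(U(w))$. For small $t>0$, the point $\bar u=U(w)-te$ lies inside $\Sigma$ and satisfies $Q_w(\bar u)<m$. By \eqref{quad} and (B1), $\Phi_T(\bar u)\to Q_w(\bar u)$. By \eqref{quad}, (B2), $B_T\ge0$ and the compactness of $\Sigma$, we have $\liminf\min_\Sigma\Phi_T\ge m$. Remark~\ref{rmk-sphere} shows that minimizers of $\Phi_T$ eventually exist and lie within distance $\eta$ of $U(w)$.

Let $d_T$ be the supremum of the distances from $U(W_T)$ to the minimizers of $\Phi_T$, with $d_T=\infty$ if there are none. By compactness and the continuity of $U$, we have shown that $\min(d_T,1)\one\{\|W_T\|\le L\}\to0$ almost surely along the first subsequence, for every $L$. Since $W_T$ is tight, $d_T\to0$ in probability. The theorem follows because $U(W_T)$ converges in law to $U(W)$.
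\end{proof}

It remains to analyze Example~3. Write $\PP^\circ$ and $\PP^p$ for the laws of the trajectory under $\omega^\circ$ and $\omega^p$. Under each of them, the total propensity equals the total copy-number $m$. The holding time at total $m\ge2$ is thus $E_m/m$, where the $E_m$ are independent unit exponential variables, independent of the sequence of channels. Under $\PP^\circ$, a given initial sequence with $j$ firings of the first channel and $k$ of the second has probability
\[
\frac{j!\,k!}{(j+k+1)!}=\int_0^1p^j(1-p)^k\,dp.
\]
The integrand is the probability of the same sequence under $\PP^p$. Consequently
\begin{equation}\label{mix}
\PP^\circ=\int_0^1\PP^p\,dp.
\end{equation}
Let $\chi_{i,m}$ be the indicator that channel $i$ fires at total $m$. Let $V_m$ be the value of $x^{(1)}/m-p$ at that total.

\begin{lemma}\label{lem-urn}
Let $0<p<1$, and let $(w_m)$ be one of the sequences $(E_m)$, $(\chi_{1,m})$, $(\chi_{2,m})$. There is $c>0$ such that, $\PP^p$-almost surely, for all large $L$ and all $\alpha,\beta\in\R$,
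\[
\sum_{m=2}^{L-1}w_m(\alpha+\beta V_m)^2\ge c\,(\alpha^2L+\beta^2\ln L).
\]
\end{lemma}

\begin{proof}
We have $mV_m=1-2p+\sum_{l=2}^{m-1}(\chi_{1,l}-p)$, with independent, bounded and centered summands. Hence $\EE V_m^2=p(1-p)/m+O(m^{-2})$ and $\EE V_m^4=O(m^{-2})$. For $l\le m$,
\[
\operatorname{Cov}(V_l^2,V_m^2)=\frac{\operatorname{Var}((lV_l)^2)}{l^2m^2}=O(m^{-2}).
\]
So $\sum_{m<L}V_m^2$ has variance $O(\ln L)$. Chebyshev's inequality and the Borel--Cantelli lemma along $L=\lceil e^{k^2}\rceil$, followed by monotonicity, give $\sum_{m<L}V_m^2\sim p(1-p)\ln L$ almost surely.

Let $\bar w=\EE w_m>0$. The martingale $\sum_m(w_m-\bar w)V_m^2$ is bounded in $L^2$, so it converges. Therefore
\[
\sum_{m<L}w_m\sim\bar wL,\qquad\sum_{m<L}w_mV_m^2\sim\bar w\,p(1-p)\ln L.
\]
The law of the iterated logarithm gives $\max_{m<L}\sqrt m\,|V_m|=O(\sqrt{\ln\ln L})$, and summation by parts gives $\sum_{m<L}w_m/\sqrt m=O(\sqrt L)$. Thus $\sum_{m<L}w_mV_m=o(\sqrt{L\ln L})$. The cross term of the quadratic form is therefore $o(\alpha^2L+\beta^2\ln L)$, uniformly in $\alpha$ and $\beta$.
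\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
For $h\in\R^4$, at total $m$ we have $h\cdot\varphi(x,i)=m\,t_{i,m}$, where
\[
t_{i,m}=\alpha_i+\beta_iV_m,\qquad\alpha_i=ph_{2i-1}+(1-p)h_{2i},\qquad\beta_i=h_{2i-1}-h_{2i}.
\]
The map $h\mapsto(\alpha_1,\beta_1,\alpha_2,\beta_2)$ is invertible, and $|t_{i,m}|\le\|h\|$.

1. By \eqref{mix}, under each of the laws almost every trajectory has the following property: for some $p\in(0,1)$, we have $V_m\to0$ and the conclusion of Lemma~\ref{lem-urn} holds. The numbers $a^*(x,i)/m$ equal $p$, $1-p$ or $x^{(i)}/m$. Along such a trajectory they therefore stay in an interval $[a_0,1]$ with $a_0>0$. For $a\in[a_0,1]$ and $|t|\le r$, we have $(\sqrt{G_0(a+t)}-\sqrt a)^2\ge c_1t^2$ with $c_1=c_1(a_0,r)>0$. Let $L$ be the total copy-number at time $T$, which tends to infinity. For large $T$, uniformly in $\|h\|=r$,
\[
H_T(\omega^*+h)\ge c_1\sum_{i=1}^2\sum_{m=2}^{L-1}E_mt_{i,m}^2\ge c_2\ln L
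\]
with $c_2>0$. On the other hand, $\Psi_T\le2+3\sum_{m\le L}E_m=O(L)$. This proves the lower limit.

Let $\widetilde\omega_T$ be any estimator, and let $\mathcal{A}_T=\{\|\widetilde\omega_T-\omega^\circ\|<1/2\}$. We have $\|\omega^p-\omega^\circ\|\ge1$. If $\widetilde\omega_T$ is consistent at every $\omega^p$, then $\PP^p(\mathcal{A}_T)\to0$ for every $p$. By \eqref{mix} and dominated convergence, $\PP^\circ(\mathcal{A}_T)\to0$, so it is not consistent at $\omega^\circ$. For a selection rule, apply the same argument to the event that it selects $\{1,4\}$.

2. We first show that the likelihood in Example~3 has a peak near $\omega^p$. Let $p\in[\frac13,\frac23]$, $p_1=p$ and $p_2=1-p$, and observe the system until the total reaches $L$. For $\|h\|=1/6$ we have $|t_{i,m}/p_i|\le1/2$. Since $\ln(1+s)\le s-s^2/4$ for $|s|\le1/2$,
\begin{align*}
\ell^0(\omega^p+h)-\ell^0(\omega^p)
&=\sum_{i=1}^2\sum_{m=2}^{L-1}\Big[\chi_{i,m}\ln\Big(1+\frac{t_{i,m}}{p_i}\Big)-E_mt_{i,m}\Big]\\
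&\le\sum_{i,m}\Big(\frac{\chi_{i,m}}{p_i}-E_m\Big)t_{i,m}-\frac14\sum_{i,m}\chi_{i,m}t_{i,m}^2.
\end{align*}
Under $\PP^p$, the coefficients of $\alpha_i$ and $\beta_i$ in the first sum are centered martingales with variances $O(L)$ and $O(\ln L)$. Put $\theta^2=\sum_i(\alpha_i^2L+\beta_i^2\ln L)$. By Lemma~\ref{lem-urn}, with probability tending to one the right-hand side is at most $O_P(1)\theta-c\theta^2/4$, uniformly in $h$. Since $\theta\to\infty$ uniformly on the sphere,
\begin{equation}\label{peak}
\max_{\|h\|=1/6}\ell^0(\omega^p+h)-\ell^0(\omega^p)\to-\infty\quad\text{in }\PP^p\text{-probability as }L\to\infty.
\end{equation}
By dominated convergence, this remains true when $p$ is uniformly distributed on $[\frac13,\frac23]$.

We now place long runs of Example~3 inside a positive recurrent system. Let $L_1,L_2,\dots\ge4$ be integers, to be chosen below. A state $(x^{(1)},x^{(2)},k,g)$ has a level $k\ge1$ and a stage $g\in\{0,1,2\}$. The system starts at $(1,1,1,0)$ and moves as follows.
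\begin{itemize}
\item In stage $0$, the level increases by one at rate $1$, and the stage becomes $1$ at rate $1$.
\item In stage $1$, while $x^{(1)}+x^{(2)}<L_k$, the two channels of Example~3 run with basis $\{L_kx^{(1)},L_kx^{(2)}\}$ and coefficients $\omega^\circ$. These basis functions are zero at all other states. Once the total equals $L_k$, the stage becomes $2$ at rate $1$.
\item In stage $2$, first $x^{(1)}$ and then $x^{(2)}$ decrease to $1$ in unit steps at rate $L_k$. Then the level decreases to $1$ in unit steps at rate $1$. Finally the stage becomes $0$ at rate $1$.
\end{itemize}
Each of the six additional channels has its true propensity function as its only basis function. Let $\mathbb{X}$ be the set of reachable states. An excursion enters stage $1$ at level $k$ with probability $2^{-k}$, and its mean length is then at most $2k+3$. So the system is irreducible and positive recurrent for every choice of the $L_k$. The spanning condition holds because $L_1\ge4$.

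By \eqref{mix}, we may generate each run by first drawing $p$ uniformly and then using the coefficients $\omega^p$. Let $\Omega_k$ be the event that the first excursion to reach level $k$ enters stage $1$ at that level and draws $p\in[\frac13,\frac23]$. Then $\PP(\Omega_k)=1/6$. On $\Omega_k$, let $T_k'$ and $T_k$ be the times at which this run begins and ends. Given $\Omega_k$, the law of the trajectory up to $T_k'$ depends only on $L_1,\dots,L_{k-1}$, and $T_k-T_k'$ has mean at most one.

Problem \eqref{opt} separates over the channels. At time $T_k$, consider the part of $\ell^\epsilon_{T_k}(\omega)-T_k\lambda\|\omega\|_1$ that belongs to the first two channels, on the ball of radius $1/6$ about $\omega^p$. All four coefficients lie in $[\frac16,\frac56]$ there. This function differs from the log-likelihood $\ell^0$ of the last run alone by at most
\begin{equation}\label{rest}
C_k+3+6(T_k-T_k'),
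\end{equation}
uniformly in $\epsilon,\lambda\in[0,1]$. Here $C_k$ is a finite function of the trajectory up to $T_k'$, which bounds the likelihood and the penalty accumulated until then. During the run, the penalty adds at most $4(T_k-T_k')$. Replacing $G_\epsilon$ by $G_0$ changes the time integral by at most $2(T_k-T_k')$, and it changes each of the fewer than $L_k$ logarithms by at most $3/L_k$.

Given $\Omega_k$, the quantity \eqref{rest} is tight uniformly in $L_k$. Speeding up a run by the factor $L_k$ does not change its log-likelihood ratios. By \eqref{peak}, we can thus choose $L_k$, given $L_1,\dots,L_{k-1}$, so that the drop in \eqref{peak} exceeds twice \eqref{rest} with conditional probability at least $1/2$. When this happens, Remark~\ref{rmk-sphere} places the first four entries of every $\hw_{T_k}$ within distance $1/6$ of $\omega^p$, and hence at distance at least $5/6$ from $\omega^\circ$.

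For each $k$ this event has probability at least $1/12$. By Fatou's lemma, infinitely many of these events occur with probability at least $1/12$. The time needed to reach level $k$ tends to infinity with $k$, which completes the proof.
\end{proof}

\end{document}
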